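# One Perturbation Controls Every Class: Optimal Generalization Bounds for Focal-SAM

Claude

*Autonomous unpublished manuscript*

## Abstract

Long-tailed classifiers are trained on imbalanced data and tested on balanced data. For Focal-SAM, Li et al. (2025) bound the balanced loss by $2/(C\pi_C)$ times the training objective, where $C$ is the number of classes and $\pi_C$ is the frequency of the rarest one. We remove this factor from the training loss. For every bounded loss and all weights simultaneously, the balanced loss is at most the balanced training loss, with coefficient one, plus a multiple of the focal sharpness and a complexity term. The bound also has a fast-rate form. It holds because the sharpness under a single shared perturbation controls the generalization gaps of all classes, without cancellation between them. Our coefficient on the sharpness is exactly optimal, and a second lower bound asymptotically matches our class-wise result. The first lower bound also shows that the earlier theorem fails for trained weights in a range of hyperparameters.

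## 1. Introduction

In long-tailed recognition, a few head classes supply most of the training data, while all classes count equally at test time. Several methods address this mismatch through Sharpness-Aware Minimization (SAM; Foret et al., 2021). ImbSAM (Zhou et al., 2023a) perturbs the weights only for tail classes. CC-SAM (Zhou et al., 2023b) computes a separate perturbation for every class. Focal-SAM (Li et al., 2025) avoids that expense by applying one perturbation to a class-weighted loss.

The generalization theorem for Focal-SAM does not show that this single perturbation controls the gaps of individual classes. It bounds the loss on the imbalanced distribution and then divides by $C\pi_C$. On ImageNet-LT, this multiplies the training loss by about 46, even for a perfectly flat model. We therefore ask: *does one shared perturbation control the generalization gap of every class?*

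We prove that it does. The main tool is an exponential inequality that reveals the classes one at a time. At each step, it compares the learned weights with nearby weights chosen using only the classes already revealed.

Our contributions are the following:

- We replace $2/(C\pi_C)$ times the training loss by the balanced training loss itself (Thm. 4.1). No smoothness is needed.
- We split the class-wise gaps into one part bounded by sharpness and one part bounded by complexity (Thm. 4.2).
- We prove that the sharpness coefficient cannot be reduced (Thm. 5.1) and that the split is asymptotically tight (Thm. 5.2).

## 2. Related Work

### 2.1 Long-Tailed Learning

The factor $1/(C\pi_C)$ comes from a change of measure used by Wang et al. (2023). It remains in the later bound for item-wise SAM (Zhang et al., 2026, Thm. 5.4). Deng & Pang (2026) instead pay the $\ell_1$ distance between the training and balanced class distributions, which does not vanish with the sample size.

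Aghbalou et al. (2023) prove fast rates for the balanced risk without using sharpness. Sums of binary KL divergences weighted by sample size, as in Thm. 4.2, appear in the multi-task bounds of Zakerinia & Lampert (2025).

### 2.2 Sharpness of Loss Landscape

Foret et al. (2021) and Zhou et al. (2023b) use PAC-Bayes to bound a population loss by the perturbed empirical version of the same loss.

The closest proof technique is due to Norton & Royset (2023). They cover the parameter space by balls of radius $\rho/2$ and compare each point with the maximizer of the population loss in its ball. We use their covering argument. The new step is to replace their deterministic comparison point by a sequence of data-dependent ones. This lets the sharpness of one class mixture control the gap of any other.

Schliserman et al. (2025) show that flat empirical minima can generalize poorly. Like them, we use the random-coordinate construction of Shalev-Shwartz et al. (2010) in a lower bound.

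## 3. Motivation

### 3.1 Problem Setup

There are $C\ge2$ classes, of sizes $n_1\ge\dots\ge n_C\ge1$. Put $n=\sum_i n_i$ and $\pi_i=n_i/n$. We condition on the labels. The training set $S$ then consists of independent blocks $S_i\sim\mathcal D_i^{n_i}$, where $\mathcal D_i$ is the input distribution of class $i$.

Inputs lie in a standard Borel space and weights lie in $\mathbb R^k$, with the Euclidean norm. The loss $\ell(w;x,i)\in[0,B]$ is Borel measurable. Let $L_i(w)$ be its mean under $\mathcal D_i$, and $\hat L_i(w)$ its mean over $S_i$. Define
$$
L_{\rm bal}=\frac1C\sum_iL_i,\qquad \hat L_{\rm bal}=\frac1C\sum_i\hat L_i,\qquad L_S=\sum_i\pi_i\hat L_i .
$$

Fix $\gamma\ge0$ and $\lambda,\rho>0$, and write
$$
\nu_i=(1-\pi_i)^\gamma\pi_i,\qquad \nu_*=\min_i\nu_i,\qquad \Psi=\sum_i\nu_i,\qquad \chi=\frac{\pi_C}{\lambda\nu_*}.
$$
Let $L_S^\gamma=\sum_i\nu_i\hat L_i$ and $L_{\mathcal D}^\gamma=\sum_i\nu_iL_i$. The **focal sharpness** and the **Focal-SAM objective** are
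$$
\Delta_\rho(w)=\sup_{\|\epsilon\|\le\rho}L_S^\gamma(w+\epsilon)-L_S^\gamma(w),\qquad L_S^{FS}(w)=L_S(w)+\lambda\Delta_\rho(w).
$$
For $\delta\in(0,1)$, our complexity term is
$$
K_\rho(w)=(k+1)\ln\Big(3+\frac{4\|w\|}{\rho}\Big)+\ln\frac{(k+1)n}{\delta}.
$$

### 3.2 Limitations in Existing Bounds

**The Focal-SAM bound.** Let $H$ be the Hessian of $L_{\mathcal D}^\gamma$. Up to a Taylor remainder, Li et al. (2025, Thms. 4.1 and A.5) state that
$$
L_{\rm bal}(w)\le\frac1{C\pi_C}\left[2L_S^{FS}(w)-\frac{\lambda\rho^2\operatorname{tr}H(w)}{2(\sqrt k+\sqrt{2\ln n})^2}+\tilde O\Big(\frac kn\Big)\right].\tag{1}
$$
This charges the training loss of class $i$ at $2\pi_i/\pi_C$ times its balanced weight. Moreover, its proof applies Bernstein's inequality at a fixed $w$, so it does not cover weights learned from $S$.

**Class-wise bounds.** One could apply a SAM bound to each class, or to the balanced loss. The result would involve a different sharpness, which $\Delta_\rho$ does not control. For example, take $k=1$, $C=2$ and
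$$
\ell(w;x,1)=\tfrac12(1-\nu_2\sin w),\qquad \ell(w;x,2)=\tfrac12(1+\nu_1\sin w).
$$
Here $\Delta_\rho\equiv0$. At $w=0$, however, both classes have positive sharpness, and so does the balanced loss if $\nu_1\ne\nu_2$. We must therefore bound the class-wise gaps without bounding the class-wise sharpness.

## 4. Methodology

### 4.1 Generalization Ability of Focal-SAM

We state the balanced case here. App. A contains the version for any test label distribution, together with all proofs.

**Theorem 4.1.** *With probability at least $1-\delta$, for all $w\in\mathbb R^k$,*
$$
L_{\rm bal}(w)\le\underbrace{\hat L_{\rm bal}(w)}_{\rm(I)}+\underbrace{\frac{\Delta_\rho(w)}{C\nu_*}}_{\rm(II)}+\underbrace{\sqrt{\frac{2BK_\rho(w)}{C^2}\sum_i\frac{L_i(w)}{n_i}}+\frac{BK_\rho(w)}{Cn_C}}_{\rm(III)}.\tag{2}
$$
*On the same event, for all $w$ and all $\eta\in(0,1)$,*
$$
(1-\eta)L_{\rm bal}(w)\le\hat L_{\rm bal}(w)+\frac{\Delta_\rho(w)}{C\nu_*}+\frac{3BK_\rho(w)}{2\eta\,Cn_C}.\tag{3}
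$$

Three consequences follow.

- **Imbalance no longer multiplies the training loss.** Suppose a model has zero focal sharpness and training loss $s$ on every class. The leading term is $s$ in (2), compared with $2s/(C\pi_C)$ in (1).

- **The objective still bounds the balanced loss.** Since $\hat L_{\rm bal}\le L_S/(C\pi_C)$,
$$
{\rm(I)}+{\rm(II)}\le\max\{1,\chi\}\,\frac{L_S^{FS}(w)}{C\pi_C}.
$$
For $\chi<2$ and small $\eta$, (3) thus has a smaller leading constant than (1) and the same $\tilde O(1/n)$ rate, uniformly in $w$. For $\chi>2$, the uniform version of (1) is false (Sec. 5.1).

- **A finite $\gamma$ minimizes the class weights in (II).** That term weights class $i$ by $\nu_i/(C\nu_*)$. Log-concavity of $x(1-x)^\gamma$ gives $\nu_i/\nu_*=\max\{\nu_i/\nu_1,\nu_i/\nu_C\}$. The first ratio is nondecreasing in $\gamma$ and the second is nonincreasing. If $\pi_1>\pi_C$, all these weights are therefore minimized where $\nu_1=\nu_C$, namely at
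$$
\gamma^*=\frac{\ln(\pi_1/\pi_C)}{\ln\big((1-\pi_C)/(1-\pi_1)\big)}.
$$

### 4.2 Class-Wise Generalization

Let $\mathrm{kl}(q\|p)$ be the KL divergence between Bernoulli laws. Set $\mathrm{kl}_+(q\|p)=\mathrm{kl}(q\|p)$ if $q<p$, and $0$ otherwise.

**Theorem 4.2.** *Let $B=1$ and $K'(w)=K_\rho(w)+2C\ln n+2$. With probability at least $1-\delta$, for every $w$ there are numbers $q_i\in[\hat L_i(w),1]$ such that*
$$
\sum_i\nu_i\big(q_i-\hat L_i(w)\big)\le\Delta_\rho(w),\qquad
\sum_in_i\,\mathrm{kl}_+\Big(q_i\,\Big\|\,\min\{L_i(w),1-\tfrac1n\}\Big)\le K'(w).\tag{4}
$$
*In particular,*
$$
\sum_i\nu_i\big(L_i(w)-\hat L_i(w)\big)_+\le\Delta_\rho(w)+\sqrt{\frac{\Psi K'(w)}{2n}}+\frac\Psi n.\tag{5}
$$

The positive parts in (5) prevent a favorable gap on one class from hiding overfitting on another. Applying a SAM bound to each class would give the sharpness term
$$
\sum_i\nu_i\sup_{\|\epsilon\|\le\rho}\big[\hat L_i(w+\epsilon)-\hat L_i(w)\big],
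$$
which needs $C$ perturbations. Inequality (5) moves the supremum outside the sum.

### 4.3 The Curvature Term

We can also retain a negative curvature term as in (1), with no Taylor remainder. Define the population sharpness
$$
\Sigma_r(w)=\sup_{\|v\|\le r}L_{\mathcal D}^\gamma(w+v)-L_{\mathcal D}^\gamma(w).
$$

**Corollary 4.3.** *Let $\lambda\le1$, $0\le r<\rho$ and $\bar K(w)=\sup_{\|v\|\le r}K_{\rho-r}(w+v)$. With probability at least $1-\delta$, for all $w$ and all $\eta\in(0,1)$,*
$$
L_{\rm bal}(w)\le\frac{\chi}{C\pi_C}\left[\frac{L_S^{FS}(w)}{1-\eta}-\lambda\Sigma_r(w)+\frac{3\lambda B\bar K(w)}{2\eta(1-\eta)n}\right].
$$

Suppose $L_{\mathcal D}^\gamma$ is $C^2$. Averaging over the two signs of a top eigenvector gives $\Sigma_r(w)\ge\frac{r^2}{2}\lambda_{\max}(H(w))-o(r^2)$. The largest eigenvalue thus takes the place of the mean eigenvalue $\operatorname{tr}H/k$ in (1).

## 5. Lower Bounds

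### 5.1 The Sharpness Coefficient

**Theorem 5.1.** *For any class sizes and any $k,\rho,\gamma$, there are class distributions and a $[0,1]$-valued loss, $C^\infty$ in $w$, with the following properties. Every $L_i$ is constant in $w$. For every training set, some $w$ with $\|w\|\le\rho$ satisfies*
$$
L_S(w)=0,\qquad\Delta_\rho(w)\le\nu_*,\qquad L_{\rm bal}(w)=\frac{1-1/n}{C}.
$$
*If $\chi\ge1$, this $w$ is a global minimizer of $L_S^{FS}$.*

Let $n\to\infty$ with the class frequencies and the other parameters fixed. Any bound $L_{\rm bal}\le c_1L_S+c_2\Delta_\rho+o(1)$ that holds uniformly over $\|w\|\le\rho$ must then have $c_2\ge1/(C\nu_*)$, whatever $c_1$ is. Hence the coefficient in (II) is exactly optimal.

In this example, the Hessian term and the Taylor remainder in (1) vanish. The sharpness coefficient in (1) equals $(2/\chi)/(C\nu_*)$. So **(1) can fail at a global minimizer of the Focal-SAM objective whenever $\chi>2$**. This includes every $\lambda<1/2$, and every fixed $\lambda$ once $\gamma$ is large enough.

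### 5.2 The Class-Wise Bound

**Theorem 5.2.** *Let $R\ge4\rho$ and $0\le s_i\le q_i\le p_i\le1$, with every $n_iq_i$ an integer. Suppose that*
$$
\sum_in_i\,\mathrm{kl}(q_i\|p_i)\le K^-:=k\ln\frac R{4\rho}-C\ln(n+1)-2.
$$
*Then there are class distributions and a $[0,1]$-valued loss, $C^\infty$ in $w$, such that with probability at least $0.99$ some $w$ with $\|w\|\le R$ satisfies*
$$
\hat L_i(w)=s_i\ \text{ and }\ L_i(w)\ge p_i-\tfrac1n\ \text{ for all }i,\qquad\Delta_\rho(w)\le\sum_i\nu_i(q_i-s_i).
$$

These are the two constraints of (4), up to rounding, with $K^-$ in place of $K'$. At $\|w\|=R$, the ratio $K'/K^-$ tends to one when $k\to\infty$, $R/\rho\to\infty$ and $C\ln n+\ln(1/\delta)=O(k)$.

Two cases with $s=q=0$ are instructive.

- Take $p_C=1-e^{-K^-/n_C}$ and all other $p_i=0$. For $4\le K^-\le n_C$, the balanced loss is $\Omega(K^-/(Cn_C))$. This matches the last term of (3) in the regime above.
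- If $K^-\ge n\ln2$, take every $p_i=1/2$. Zero training loss and zero sharpness then coexist with balanced loss at least $1/2-1/n$.

## 6. Conclusion

One shared perturbation controls the generalization gaps of all classes. This removes the imbalance factor from the training loss in the Focal-SAM bound and determines the optimal coefficient of the sharpness.

Like (1), our bounds use the exact inner supremum and are uninformative when $k$ far exceeds $n$. Thm. 5.2 shows that removing the dependence on $k$ requires further assumptions on the loss.

# Appendix

## A. Proof of Theorems

### A.1 Framework of the Proof

**Goal.** To bound any nonnegative combination of the gaps $L_i-\hat L_i$ using the sharpness of the single function $L_S^\gamma$.

1. On a fixed set of weights, we construct a supermartingale over the classes (Lem. A.1).
2. We extend the resulting inequality to $\mathbb R^k$ by a covering argument (Lem. A.2).
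3. Choosing the exponents gives Thm. 4.1 and Cor. 4.3. Optimizing over all exponents gives Thm. 4.2.

The lower bounds are proved in App. A.5.

We use a standard selection theorem (Bertsekas & Shreve, 1978, Props. 7.47 and 7.50). If $f(y,u)$ is bounded and Borel on a product of standard Borel spaces, then $\sup_uf(y,u)$ is universally measurable. Moreover, for each $\zeta>0$ there is a universally measurable map $u(y)$ with $f(y,u(y))\ge\sup_uf(y,u)-\zeta$.

### A.2 Proof of Lem. A.1 and Lem. A.2

**Lemma A.1.** *Let $A\subseteq\mathbb R^k$ be a fixed nonempty Borel set. Let $X_i(u)$ be a bounded Borel function of $(u,S_i)$, and put $X=\sum_iX_i$. Fix $\theta_i\ge0$, and define $\Theta=\max_i\theta_i$ and $\Lambda_i(u)=-\ln\mathbb E e^{-\theta_iX_i(u)}$. Then*
$$
Y=\sup_{w\in A}\Big\{\sum_i\big[\Lambda_i(w)-\theta_iX_i(w)\big]-\Theta\Big[\sup_{u\in A}X(u)-X(w)\Big]\Big\}
$$
*satisfies $\mathbb Ee^Y\le1$.*

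*Proof.* Relabel the blocks so that $0=\theta_0\le\theta_1\le\dots\le\theta_C$, and put $d_m=\theta_m-\theta_{m-1}$. All sums over $m$ below run over indices with $d_m>0$. For $\theta_i>0$, set
$$
G_i(u)=\Lambda_i(u)/\theta_i-X_i(u).
$$
Then $\mathbb Ee^{\theta_iG_i(u)}=1$ for each fixed $u$.

For each $m$ with $d_m>0$, consider
$$
f_m(u)=X(u)+\sum_{i\ge m}G_i(u)=\sum_{i<m}X_i(u)+\sum_{i\ge m}\frac{\Lambda_i(u)}{\theta_i}.
$$
This function depends only on $S_1,\dots,S_{m-1}$. Choose a $\zeta$-maximizer $u_m\in A$ as a universally measurable function of those blocks.

For every $w\in A$, the inequality $f_m(w)\le f_m(u_m)+\zeta$ gives
$$
\sum_{i\ge m}G_i(w)\le\sup_AX-X(w)+\sum_{i\ge m}G_i(u_m)+\zeta .
$$
Multiply by $d_m$ and sum over $m$. We have $\sum_{m\le i}d_m=\theta_i$ and $\sum_md_m=\Theta$, and $\Lambda_i-\theta_iX_i=0$ when $\theta_i=0$. Therefore
$$
Y\le\Theta\zeta+\sum_iZ_i,\qquad Z_i=\sum_{m\le i}d_mG_i(u_m).
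$$

The variable $Z_i$ depends only on $S_1,\dots,S_i$, and it is zero if $\theta_i=0$. The points $u_m$ with $m\le i$ are determined by $S_1,\dots,S_{i-1}$. For $\theta_i>0$, Jensen's inequality and the independence of $S_i$ from the earlier blocks give
$$
\mathbb E\big[e^{Z_i}\mid S_1,\dots,S_{i-1}\big]\le\sum_{m\le i}\frac{d_m}{\theta_i}\,\mathbb E\big[e^{\theta_iG_i(u_m)}\mid S_1,\dots,S_{i-1}\big]=1 .
$$
Iterating yields $\mathbb Ee^Y\le e^{\Theta\zeta}$. Let $\zeta\to0$. ∎

**Lemma A.2.** *Fix $\beta\in[0,\infty)^C$. With probability at least $1-\delta/n$, for all $w\in\mathbb R^k$,*
$$
\sum_in_i\Big[-\ln\mathbb E_{x\sim\mathcal D_i}e^{-\beta_i\ell(w;x,i)}-\beta_i\hat L_i(w)\Big]\le\Delta_\rho(w)\max_i\frac{n_i\beta_i}{\nu_i}+K_\rho(w).
$$

*Proof.* Take a maximal $\rho/2$-separated subset of $\mathbb R^k$, and list it as $c_1,c_2,\dots$ in order of nondecreasing norm. The closed balls $A_m$ of radius $\rho/2$ around these points cover $\mathbb R^k$. By volume comparison, at most $(1+4t/\rho)^k$ centers have norm at most $t$. Taking $t=\|w\|+\rho/2$ shows that every $w$ lies in some $A_m$ with
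$$
m\le(3+4\|w\|/\rho)^k.
$$

Apply Lem. A.1 on $A_m$ with $X_i=\nu_i\hat L_i$ and $\theta_i=n_i\beta_i/\nu_i$, and call the resulting variable $Y_m$. Here $X=L_S^\gamma$ and
$$
\Lambda_i(w)=-n_i\ln\mathbb E_{x\sim\mathcal D_i}e^{-\beta_i\ell(w;x,i)}.
$$
Since $\sum_mm^{-1-1/k}\le k+1$, Markov's inequality and a union bound show that, with probability at least $1-\delta/n$,
$$
Y_m\le\Big(1+\frac1k\Big)\ln m+\ln\frac{(k+1)n}{\delta}\qquad\text{for all }m.
$$
For the index $m$ chosen above, the right side is at most $K_\rho(w)$. Finally, $A_m$ contains $w$ and has diameter $\rho$, so $\sup_{A_m}X-X(w)\le\Delta_\rho(w)$. ∎

### A.3 Proof of Thm. 4.1 and Cor. 4.3

**Theorem A.3 (General form of Thm. 4.1).** *Fix a probability vector $\mu$ on the classes. Put $L_\mu=\sum_i\mu_iL_i$, $\hat L_\mu=\sum_i\mu_i\hat L_i$, and*
$$
\kappa=\max_i\frac{\mu_i}{\nu_i},\qquad h=\max_i\frac{\mu_i}{n_i},\qquad V(w)=B\sum_i\frac{\mu_i^2L_i(w)}{n_i}.
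$$
*With probability at least $1-\delta$, for all $w$ and all $\eta\in(0,1)$,*
$$
L_\mu(w)\le\hat L_\mu(w)+\kappa\Delta_\rho(w)+\sqrt{2V(w)K_\rho(w)}+BhK_\rho(w),\tag{6}
$$
$$
(1-\eta)L_\mu(w)\le\hat L_\mu(w)+\kappa\Delta_\rho(w)+\frac{3BhK_\rho(w)}{2\eta}.\tag{7}
$$

*Proof.* We omit the argument $w$ and write $K=K_\rho(w)\ge1$. For $b\ge0$,
$$
-\ln\mathbb E_{\mathcal D_i}e^{-b\ell}\ge1-\mathbb E_{\mathcal D_i}e^{-b\ell}\ge bL_i-\tfrac12b^2BL_i .
$$
Apply Lem. A.2 with $\beta_i=t\mu_i/n_i$ for each of the values $t=1/(Bhj)$, $j=1,\dots,n$. With probability at least $1-\delta$, for all $w$ and all these $t$,
$$
L_\mu\le\hat L_\mu+\kappa\Delta_\rho+\frac{tV}2+\frac Kt .
$$

Let $z=\sqrt{V/(2K)}$. We have $V\le BhL_\mu\le B^2h$ and $h\ge1/n$, so $z/(Bh)\le\sqrt n$. One of the permitted values of $t$ therefore satisfies $z\le1/t\le z+Bh$. For this value,
$$
\frac{tV}2+\frac Kt\le\sqrt{2VK}+BhK,
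$$
which proves (6). Inequality (7) follows from $\sqrt{2VK}\le\eta L_\mu+BhK/(2\eta)$ and $\eta<1$. ∎

Thm. 4.1 is the case $\mu_i=1/C$. The argument uses only $\nu_i>0$, so it also applies to weights other than the focal ones.

*Proof of Cor. 4.3.* Use (7) with radius $\rho-r$ and $\mu_i=\nu_i/\Psi$. Then $\kappa=1/\Psi$ and $h\le1/(n\Psi)$. If $\|v\|\le r$, the ball of radius $\rho-r$ around $w+v$ lies inside the ball of radius $\rho$ around $w$. Evaluate (7) at $w+v$, multiply by $\Psi$, and take the supremum over $v$:
$$
(1-\eta)\big[L_{\mathcal D}^\gamma(w)+\Sigma_r(w)\big]\le L_S^\gamma(w)+\Delta_\rho(w)+\frac{3B\bar K(w)}{2\eta n}.
$$
Since $\lambda\le1$ and $\nu_i\le\pi_i$, we have $\lambda(L_S^\gamma+\Delta_\rho)\le L_S^{FS}$. We also have
$$
L_{\rm bal}\le\frac{L_{\mathcal D}^\gamma}{C\nu_*}=\frac{\chi\lambda}{C\pi_C}L_{\mathcal D}^\gamma .
$$
Combining these three inequalities proves the claim. ∎

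### A.4 Proof of Thm. 4.2

Put $p_i=\min\{L_i(w),1-1/n\}$ and $\varphi(b,p)=-\ln(1-p+pe^{-b})$. The function $\varphi$ is concave and 1-Lipschitz in $b\ge0$, and nondecreasing in $p$. By convexity of the exponential,
$$
-\ln\mathbb E_{\mathcal D_i}e^{-b\ell}\ge\varphi(b,L_i)\ge\varphi(b,p_i).
$$

**Uniformity in the exponents.** Let $b_0=2\ln n$. The interval $[0,b_0]$ contains at most $1+2n\ln n\le n^2$ multiples of $1/n$. Apply Lem. A.2, with $\delta/n^{2C}$ in place of $\delta$, to every vector of such multiples.

Rounding any $\beta\in[0,b_0]^C$ down to this grid lowers $\sum_in_i\varphi(\beta_i,p_i)$ by at most one. It does not increase $\sum_in_i\beta_i\hat L_i$ or $\max_in_i\beta_i/\nu_i$. Hence, with probability at least $1-\delta$, for all $w$ and all $\beta\in[0,b_0]^C$,
$$
\sum_in_i\big[\varphi(\beta_i,p_i)-\beta_i\hat L_i\big]-\Delta_\rho\max_i\frac{n_i\beta_i}{\nu_i}\le K'-1.\tag{8}
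$$

**Duality.** Fix $w$ and define the compact convex set
$$
Q=\Big\{q\in\mathbb R^C:\ q_i\ge\hat L_i\text{ for all }i,\ \ \sum_i\nu_i(q_i-\hat L_i)\le\Delta_\rho\Big\}.
$$
The left side of (8) is the minimum over $q\in Q$ of $\sum_in_i[\varphi(\beta_i,p_i)-\beta_iq_i]$. This expression is continuous, concave in $\beta$ and affine in $q$, and both domains are compact and convex. The minimax theorem (Sion, 1958) therefore lets us exchange the maximum over $\beta$ with the minimum over $q$. It gives $q\in Q$ with
$$
\sum_in_i\max_{0\le b\le b_0}\big[\varphi(b,p_i)-bq_i\big]\le K'-1 .
$$

For $b>b_0$,
$$
\varphi(b,p_i)-\varphi(b_0,p_i)\le\ln\Big(1+\frac{e^{-b_0}}{1-p_i}\Big)\le\frac1n .
$$
Dropping the restriction $b\le b_0$ thus increases the sum by at most one. Direct maximization gives
$$
\sup_{b\ge0}\big[\varphi(b,p_i)-bq_i\big]=\mathrm{kl}_+(q_i\|p_i).
$$
This proves both constraints in (4). Replacing $q_i$ by $\min\{q_i,1\}$ preserves them.

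**The positive parts.** We have
$$
(L_i-\hat L_i)_+\le(q_i-\hat L_i)+(p_i-q_i)_++1/n.
$$
Pinsker's inequality gives $\sum_in_i(p_i-q_i)_+^2\le K'/2$. Also $\sum_i\nu_i^2/n_i\le\Psi/n$, because $\nu_i\le\pi_i$. By Cauchy–Schwarz, $\sum_i\nu_i(p_i-q_i)_+\le\sqrt{\Psi K'/(2n)}$, and (5) follows. ∎

### A.5 Proof of Thm. 5.1 and Thm. 5.2

In both proofs, $F$ ranges over the $n$-element subsets of $\Omega=\{1,\dots,n^2\}$.

*Proof of Thm. 5.1.* Let every $\mathcal D_i$ be uniform on $\Omega$. Put $p=1-1/n$, and choose a class $j$ with $\nu_j=\nu_*$.

Take smooth $\rho$-periodic functions $\psi_F:\mathbb R\to[0,1]$ with disjoint supports, such that $\psi_F(t_F)=1$ for some $t_F\in(0,\rho)$. Writing $w_1$ for the first coordinate of $w$, set
$$
\ell(w;x,j)=p+\sum_F\psi_F(w_1)\big(\mathbf 1[x\notin F]-p\big),
$$
and give the other classes zero loss. The loss on class $j$ is a convex combination of $p$ and an indicator with mean $p$. It therefore lies in $[0,1]$, and $L_j\equiv p$.

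Given $S$, choose $F$ containing all its inputs, and take $w=(t_F,0,\dots,0)$. Then $L_S(w)=0$, $\Delta_\rho(w)\le\nu_*$ and $L_{\rm bal}(w)=p/C$.

By periodicity, every $u\in\mathbb R^k$ satisfies
$$
L_S^{FS}(u)=(\pi_j-\lambda\nu_*)\hat L_j(u)+\lambda\nu_*\sup_{\mathbb R^k}\hat L_j .
$$
If $\chi\ge1$, then $\pi_j\ge\pi_C\ge\lambda\nu_*$, so $w$ minimizes this expression. ∎

*Proof of Thm. 5.2.* In the ball of radius $R-\rho$ around the origin, take a maximal set $c_1,\dots,c_M$ with pairwise distances greater than $3\rho$. The closed balls of radius $3\rho$ around these points cover it, so
$$
M\ge\Big(\frac{R-\rho}{3\rho}\Big)^k\ge\Big(\frac R{4\rho}\Big)^k.
$$

An input is a pair $(\xi,\omega)\in\{0,1\}^M\times\Omega$. In class $i$, all its coordinates are independent, with $\xi_m\sim\mathrm{Bernoulli}(p_i)$ and $\omega$ uniform.

Take smooth functions $\psi_F:\mathbb R^k\to[0,1]$ with disjoint supports inside the ball of radius $\rho$ around the origin, and points $v_F$ with $\psi_F(v_F)=1$. Let $\tau_i=1-s_i/q_i$, with $\tau_i=0$ if $q_i=0$. Define
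$$
\ell\big(w;(\xi,\omega),i\big)=\sum_{m,F}\psi_F(w-c_m)\,\xi_m\big(1-\tau_i\mathbf 1[\omega\in F]\big).
$$
At most one summand is nonzero, so the loss lies in $[0,1]$.

Call $m$ *good* if, for every $i$, the mean of $\xi_m$ over $S_i$ equals $q_i$. Since $n_iq_i$ is a mode of $\mathrm{Bin}(n_i,q_i)$, it has probability at least $1/(n_i+1)$ under that law. Changing the success probability to $p_i$ gives
$$
\Pr\big[\mathrm{Bin}(n_i,p_i)=n_iq_i\big]\ge\frac{e^{-n_i\mathrm{kl}(q_i\|p_i)}}{n_i+1}.
$$
Each index is therefore good with probability at least $(n+1)^{-C}e^{-K^-}\ge e^2/M$, independently of the others. A good index exists with probability at least $1-e^{-e^2}>0.99$.

Choose a good $m$ and a set $F$ containing all observed values of $\omega$. Put $w=c_m+v_F$. Then $\|w\|\le R$ and
$$
\hat L_i(w)=q_i(1-\tau_i)=s_i,\qquad L_i(w)=p_i(1-\tau_i/n)\ge p_i-1/n .
$$
If $\|u-w\|\le\rho$, then $u$ is farther than $\rho$ from every center other than $c_m$. The loss at $u$ is thus at most $\xi_m$, and $\hat L_i(u)\le q_i$ for every $i$. Hence $\Delta_\rho(w)\le\sum_i\nu_i(q_i-s_i)$. ∎
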